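# SHORT PROOFS FOR EMPIRICAL BEST PREDICTION WITH BINARY SMALL AREA DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Lahiri (2001) obtained a second-order approximation to the mean squared error (MSE) of the empirical best predictor (EBP) in a mixed logistic model, together with a nearly unbiased estimator of that MSE. We give short, self-contained proofs. For the method of moments, the MSE approximation and the bias correction follow from a single expansion in the sample moments. No leave-one-out estimator is needed, two hypotheses are dropped, and the remainder improves from $o(m^{-1})$ to $O(m^{-2})$, where $m$ is the number of areas. The convergence rate of the EBP, originally derived by a uniform Laplace approximation, follows from an integration by parts.

*Key words and phrases:* Delta method, empirical best predictor, integration by parts, method of moments, mixed logistic model, MSE.

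## 1. Introduction

When a survey contains few observations from an area, prediction for that area has to rely on a model fitted to all areas. A measure of uncertainty must then account for the error in the fitted parameters. Prasad and Rao (1990) did this for linear mixed models. Jiang and Lahiri (2001), hereafter JL, did it for binary data. Their main result is a second-order approximation to the MSE of the EBP with a matching MSE estimator (their Theorems 5.1–5.3).

Jiang (2003) extended the Taylor series approach of JL to generalized linear mixed models, and Das *et al.* (2004) treated general linear mixed models. Resampling estimators of the MSE were developed by Jiang *et al.* (2002), Hall and Maiti (2006) and Lohr and Rao (2009). See Rao and Rao (2026) for a recent review of the field.

Our aim is to simplify the proofs of JL. The setting is as follows, with $h(x)=e^x/(1+e^x)$.

**Model.** (i) The random effects $\alpha_1,\dots,\alpha_m$ are independent $N(0,\sigma^2)$.

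(ii) Given these, the responses $y_{ij}$, $1\le i\le m$, $1\le j\le n_i$, are independent Bernoulli variables with means $h(x_{ij}^t\beta+\alpha_i)$.

The parameter $\theta=(\beta^t,\sigma)^t$ lies in $\Theta=R^p\times[0,\infty)$ and has true value $\theta_0$. The total sample size is $N=\sum_i n_i$. The index $i$ of the area of interest may depend on $m$.

JL expand in $\theta$. For the moment estimator this requires convergence rates, a comparison with a leave-one-out estimator, and a second-order stochastic expansion. We expand in the sample moments instead. They are sums of bounded independent terms, and remain so after conditioning on one area or changing the true parameter. One lemma therefore evaluates every expectation we need.

The tools are classical. That lemma is the delta method for moments (Cramér (1946), §27.7). Treating an implicitly defined estimator as a smooth function of means is familiar from Bhattacharya and Ghosh (1978). Conditioning on one area appears in Booth and Hobert (1998), Lohr and Rao (2009) and Sugasawa and Kubokawa (2016). Our integration by parts is of the kind used by Stein (1981). Beyond calculus and elementary probability, the only result we quote is Hoeffding's inequality.

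Section 2 gives two inequalities for the best predictor. Section 3 uses one of them to recover Theorem 4.1 of JL. Section 4, which does not depend on Section 3, contains the main results. Section 5 compares the arguments, and Section 6 contains the proofs.

## 2. The best predictor

Let $y_i=(y_{ij})_j$ and $y_{i\cdot}=\sum_j y_{ij}$. Let $y$ denote all the data, and $y_{i-}$ the data outside area $i$. For $\sigma>0$, the conditional density of $\alpha_i$ given $y$ depends only on $k=y_{i\cdot}$:

$$q(u)\propto\exp\Big(ku-\sum_j\log(1+e^{x_{ij}^t\beta+u})-\frac{u^2}{2\sigma^2}\Big).$$

Its mean $\psi_i(k,\theta)$ is the best predictor; for $\sigma=0$ we have $\psi_i=0$. Given an estimator $\hat\theta$, the EBP is $\hat\alpha_i=\psi_i(y_{i\cdot},\hat\theta)$. Note that

$$s(u)=-\frac{q'(u)}{q(u)}=\sum_j h(x_{ij}^t\beta+u)-k+\frac{u}{\sigma^2}\tag{2.1}$$

is increasing in $u$.

**LEMMA 2.1.** (i) $|\psi_i(k,\theta)|\le n_i\sigma^2$.

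(ii) *If $\sigma>0$, then $s(a)(\psi_i(k,\theta)-a)\le1$ for every real $a$.*

## 3. Asymptotic behavior of the EBP when $n_i\to\infty$

By Lemma 2.1(ii), the predictor can be located by evaluating $s$ at one point on each side of $\alpha_i$. This gives the following.

**THEOREM 3.1.** *Suppose $\max_j|x_{ij}|\le A$, $0<\delta<\sigma_0$ and $B>0$. Put $b=(B+2)/h'(A|\beta_0|+B+1)$. If $\sqrt{n_i}\ge\max(b,B/(\sigma_0-\delta)^2)$, then for any estimator $\hat\theta$,*

$$P\Big(|\hat\alpha_i-\alpha_i|\le A|\hat\theta-\theta_0|+\frac{b+1}{\sqrt{n_i}}\Big)\ge1-P(|\hat\theta-\theta_0|>\delta)-\frac{\sigma_0^2+1/4}{B^2}.$$

This is Theorem 4.1 of JL, with their constants given by $c_1=A$, $c_2=b+1$, $d_1=0$ and $d_2=(\sigma_0^2+1/4)/B^2$.

## 4. The MSE of the EBP and its estimation

As in Section 5 of JL, we now assume

$$|x_{ij}|\le A,\qquad 1\le n_i\le N_0\qquad\text{for all }i,j,\tag{4.1}$$

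so that $m\le N\le N_0m$. Primes denote derivatives, taken with respect to $\theta$ in the case of $\psi_i$. Gradients are columns. Unsubscripted $E$ and $P$ refer to $\theta_0$. Constants never depend on $N$, $i$ or the data.

Fix $M_0>0$ and $0<\lambda<1$, and let $L_N=M_0(\log N)^\lambda$. The *truncation* $\hat\theta$ of an estimator $\tilde\theta\in\Theta$ is the nearest point of the box

$$\Theta_N=\{\theta\in\Theta:\max_l|\beta_l|\le L_N,\ \sigma^2\le L_N\}.$$

Let $d_i(\theta)=\sigma^2-E_\theta\psi_i^2(y_{i\cdot},\theta)\in[0,\sigma^2]$ be the MSE of the best predictor. Since $\alpha_i-E(\alpha_i\mid y)$ is orthogonal to functions of $y$,

$$\mathrm{MSE}(\hat\alpha_i)=d_i(\theta_0)+E\Delta^2,\qquad \Delta=\psi_i(y_{i\cdot},\hat\theta)-\psi_i(y_{i\cdot},\theta_0).\tag{4.2}$$

The last term will be described by

$$V(\theta)=NE_\theta(\hat\theta-\theta)(\hat\theta-\theta)^t,\qquad c_i(\theta)=E_\theta\big[\psi_i'(y_{i\cdot},\theta)^tV(\theta)\psi_i'(y_{i\cdot},\theta)\big].\tag{4.3}$$

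We first record the smoothness of the model.

**LEMMA 4.1.** *The functions $P_\theta(y_i=w)$ and $\psi_i(k,\theta)$, and their derivatives of each order, are bounded on bounded sets of $\theta$, uniformly in $N,i,w,k$. Moreover, $E_\theta|\psi_i'(y_{i\cdot},\theta)|^2\le C(1+\sigma)^2$ on $\Theta$.*

The first theorem concerns a general estimator.

**THEOREM 4.1.** *Suppose $P(|\tilde\theta-\theta_0|>N^{\delta-1/2})=O(N^{-1-\epsilon})$, where $0<\delta<1/6$ and $\epsilon>0$. Then*

$$E\Delta^2=E\big(\psi_i'(y_{i\cdot},\theta_0)^t(\hat\theta-\theta_0)\big)^2+o(N^{-1}).\tag{4.4}$$

*Suppose also that $\tilde\theta_{i-}$ is based on $y_{i-}$ and that $P(|\tilde\theta-\tilde\theta_{i-}|>N^{-1/2-\rho})=O(N^{-1-\epsilon})$ for some $\rho>\delta$. Then, with $\hat\alpha_{i-}=\psi_i(y_{i\cdot},\hat\theta_{i-})$,*

$$\mathrm{MSE}(\hat\alpha_i)=\mathrm{MSE}(\hat\alpha_{i-})+o(N^{-1})=d_i(\theta_0)+\frac{c_i(\theta_0)}N+o(N^{-1}).\tag{4.5}$$

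This contains Theorems 5.1 and 5.2 of JL. Their (5.9) is the case $\tilde\theta=\tilde\theta_{i-}$, and their condition $\epsilon>2\delta$ is not needed.

We turn to the method of moments (MM) of Jiang (1998). Put

$$S_i=\Big(\sum_jx_{ij}^ty_{ij},\ \sum_{j\ne l}y_{ij}y_{il}\Big)^t,\qquad \hat M=\frac1N\sum_{i=1}^mS_i,$$

$$M(\theta)=E_\theta\hat M,\qquad J(\theta)=M'(\theta),\qquad\Sigma(\theta)=N\,\mathrm{Var}_\theta\hat M,\qquad\mu_0=M(\theta_0).$$

The $S_i$ are bounded and independent. Hence $M$ and $\Sigma$, like $d_i$, inherit the uniform smoothness in Lemma 4.1. The MM estimator $\tilde\theta$ is any minimizer of $|M(\theta)-\hat M|$ over $\Theta$, or $(0,\dots,0,1)^t$ if there is none.

Our only further assumption is that, for some $\gamma>0$ and all large $N$,

$$|M(\theta)-\mu_0|\ge\gamma\min(|\theta-\theta_0|,1),\qquad\theta\in\Theta.\tag{4.6}$$

Conditions (5.20) and (5.22) of JL bound the left side below by a positive constant outside a box, and by a positive multiple of $|\theta-\theta_0|$ inside it. They therefore imply (4.6).

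Where $J$ is invertible, let $W=J^{-1}\Sigma(J^{-1})^t$ and

$$B_i(\theta)=\frac12\Big(\mathrm{tr}(d_i''W)-\sum_{l=1}^{p+1}\big((d_i')^tJ^{-1}\big)_l\,\mathrm{tr}(M_l''W)\Big).\tag{4.7}$$

This is (5.34) of JL with its expected quadratic forms written as traces. Their MSE estimator is

$$\widehat{\mathrm{MSE}}(\hat\alpha_i)=d_i(\hat\theta)+\frac{c_i(\hat\theta)-\hat B_i}{N},\qquad \hat B_i=B_i(\hat\theta).\tag{4.8}$$

*Note.* Formula (4.8) needs a convention that JL do not state, because $B_i(\hat\theta)$ can be undefined with positive probability. Take $x_{ij}=1$ and $n_i=2$, a case of their Example 5.1. Then $M=(E_\theta H,E_\theta H^2)^t$ with $H=h(\beta+\alpha_1)$. If every area has exactly one success, then $\hat M=(1/2,0)^t$, and Jensen's inequality forces $\hat\sigma=0$. There $J$ is singular, since $M$ is even in $\sigma$.

We therefore keep $\hat B_i=B_i(\hat\theta)$ whenever this is defined and at most $N$ in absolute value. Otherwise $\hat B_i$ may take any values bounded by a fixed power of $N$, for example $0$. The proof shows that this case has exponentially small probability.

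**THEOREM 4.2.** *Assume (4.6), and let $\hat\theta$ be the truncated MM estimator. Then*

$$Ed_i(\hat\theta)=d_i(\theta_0)+B_i(\theta_0)/N+O(N^{-2}),\tag{4.9}$$

$$\mathrm{MSE}(\hat\alpha_i)=d_i(\theta_0)+c_i(\theta_0)/N+O(N^{-2}),\tag{4.10}$$

$$E\,\widehat{\mathrm{MSE}}(\hat\alpha_i)=\mathrm{MSE}(\hat\alpha_i)+O(N^{-2}).\tag{4.11}$$

This gives Theorem 5.3 of JL with a smaller remainder and without assuming their (5.25) or (5.26). The proof rests on two lemmas. The first shows that $\hat\theta$ is locally a smooth function of $\hat M$, and the second computes expectations of such functions.

**LEMMA 4.2.** *Under (4.6) there is $r>0$ such that the following holds for large $N$. For each $z$ in $K=\{z:|z-\mu_0|<2r\}$, the function $|M(\theta)-z|$ has a unique minimizer $G(z)$ over $\Theta$. It satisfies $M(G(z))=z$ and $G'(z)=J(G(z))^{-1}$. The map $G$ and its derivatives of each order are bounded on $K$, uniformly in $N$.*

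**LEMMA 4.3.** *Fix $r,a>0$. Let $Z$ be a sum of at most $N$ independent random vectors in $R^{p+1}$, each of length $O(N^{-1})$, and let $\mu=EZ$. Let $f$ be smooth on $\{|z-\mu|<r\}$, with derivatives of orders $0$ to $4$ that are $O(1)$ there. If a random variable $T=O(N^a)$ equals $f(Z)$ whenever $|Z-\mu|<r$, then*

$$ET=f(\mu)+\tfrac12\mathrm{tr}\big(f''(\mu)\mathrm{Var}\,Z\big)+O(N^{-2}).$$

*The last constant depends only on $p,r,a$ and the constants in the hypotheses.*

## 5. Discussion

For the MM estimator, the argument of JL passes through their Theorems 5.1 and 5.2 and six lemmas (5.1–5.4, 8.2 and 8.3). The unbiasedness of (4.8) is then left to an analogous argument. Here Theorem 4.2 is proved directly, without Theorem 4.1, by applying Lemma 4.3 four times. This includes the control of $V(\theta)$ at $\theta\ne\theta_0$ that the term $c_i(\hat\theta)$ requires.

The leave-one-out estimator is part of the statement of Theorem 4.1, so there we keep the comparison made by JL. It becomes shorter because Lemma 2.1(i) replaces their exponential bound on $\psi_i$. Lemma 2.1(ii) replaces their Lemmas 4.1–4.4, Lemma 8.1 and Corollary 8.1, so no Laplace approximation remains.

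## 6. Proofs

**PROOF OF LEMMA 2.1.** We may assume $\sigma>0$. Since $sq=-q'$ and $q$ has Gaussian tails,

$$\int s(u)q(u)\,du=0,\qquad\int(u-a)s(u)q(u)\,du=1.$$

The first identity says that $\psi_i/\sigma^2$ is the mean under $q$ of $k-\sum_jh(x_{ij}^t\beta+u)$, which lies in $[-n_i,n_i]$. This is (i). As $s$ is increasing, $(u-a)s(a)\le(u-a)s(u)$ for all $u$. Integrating against $q$ gives (ii). □

**PROOF OF THEOREM 3.1.** Write $n=n_i$ and $R=y_{i\cdot}-\sum_jh(x_{ij}^t\beta_0+\alpha_i)$, so that $ER^2\le n/4$. By Chebyshev's inequality, $|\alpha_i|\le B$ and $|R|\le B\sqrt n$ outside an event of probability at most $(\sigma_0^2+1/4)/B^2$.

Suppose these bounds hold and $|\hat\theta-\theta_0|\le\delta$. Take $\theta=\hat\theta$ and $k=y_{i\cdot}$ in (2.1), and put

$$a_\pm=\alpha_i\pm\big(A|\hat\theta-\theta_0|+b/\sqrt n\big).$$

Then $x_{ij}^t\hat\beta+a_+\ge x_{ij}^t\beta_0+\alpha_i+b/\sqrt n$. Also $b/\sqrt n\le1$, and $h'(x)\ge(B+2)/b$ for $|x|\le A|\beta_0|+B+1$. Hence

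$$s(a_+)\ge(B+2)\sqrt n-|R|-B/(\sigma_0-\delta)^2\ge\sqrt n.$$

Symmetrically, $s(a_-)\le-\sqrt n$. Lemma 2.1(ii) gives $a_--n^{-1/2}\le\hat\alpha_i\le a_++n^{-1/2}$. □

**PROOF OF LEMMA 4.1.** Write $\alpha_i=\sigma\xi$ with $\xi\sim N(0,1)$. Put $h_j=h(x_{ij}^t\beta+\sigma\xi)$ and $\ell=\prod_jh_j^{w_j}(1-h_j)^{1-w_j}$. Then, with $k=\sum_j w_j$,

$$P_\theta(y_i=w)=E\ell,\qquad\psi_i(k,\theta)=\sigma E(\xi\ell)/E\ell.$$

By (4.1), each $\theta$-derivative of $\ell$ is bounded by a fixed polynomial in $|\xi|$, and $E\ell$ is bounded away from zero on bounded sets. This proves the first claim. Differentiating the ratio gives

$$\psi_i'=E_\theta(\xi\mid y_i=w)\,(0,\dots,0,1)^t+\sigma\,\mathrm{Cov}_\theta(\xi,\ell'/\ell\mid y_i=w).$$

Since $|\ell'/\ell|\le N_0(A+|\xi|)$, we get $|\psi_i'|\le C(1+\sigma)E_\theta(1+\xi^2\mid y_i=w)$. Jensen's inequality proves the second claim. □

**PROOF OF THEOREM 4.1.** Put $g=\psi_i'(y_{i\cdot},\theta_0)$, which is bounded, and $e=\hat\theta-\theta_0$. Outside an event of probability $O(N^{-1-\epsilon})$, the truncation is inactive for large $N$ and $|e|\le N^{\delta-1/2}$. There Taylor's formula gives

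$$\Delta^2-(g^te)^2=O(|e|^3)=O(N^{3\delta-3/2})=o(N^{-1}).$$

On the exceptional event, $e$ and $\Delta$ are $O(\log N)$ by the truncation and Lemma 2.1(i). That event thus contributes $o(N^{-1})$ to the expectation, proving (4.4).

Under the second hypothesis, the same argument applies to the quantities $e_-$ and $\Delta_-$ formed from $\hat\theta_{i-}$. Moreover, $ee^t-e_-e_-^t$ is $O(N^{\delta-\rho-1})$ outside an event of probability $O(N^{-1-\epsilon})$, and is always $O(\log^2N)$. Its expected norm is therefore $o(N^{-1})$. Writing $\simeq$ for equality up to $o(N^{-1})$, and using the independence of $g$ and $e_-$,

$$E\Delta^2\simeq E(g^tee^tg)\simeq E(g^te_-e_-^tg)=E\big(g^tE(e_-e_-^t)g\big)\simeq E\big(g^tE(ee^t)g\big)=c_i(\theta_0)/N.$$

The third expression is also $\simeq E\Delta_-^2$. Now (4.2) gives (4.5). □

**PROOF OF LEMMA 4.2.** Since $\partial M/\partial\sigma=0$ at $\sigma=0$, (4.6) forces $\sigma_0>0$. Letting $\theta\to\theta_0$ in (4.6) then gives $|J(\theta_0)v|\ge\gamma|v|$ for all $v$.

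By Lemma 4.1, choose $0<\eta<\min(1,\sigma_0)$, independent of $N$, such that $\|J(\theta)-J(\theta_0)\|\le\gamma/2$ on $U=\{|\theta-\theta_0|<\eta\}$. On this ball $\|J^{-1}\|\le2/\gamma$ and $|M(\theta_1)-M(\theta_2)|\ge(\gamma/2)|\theta_1-\theta_2|$, so $M$ is injective there.

Set $r=\gamma\eta/4$. For $z\in K$ and $\theta\in\Theta\setminus U$, (4.6) gives

$$|M(\theta)-z|>2r>|M(\theta_0)-z|.$$

So the minimum is attained, and only in $U$. A minimizer satisfies $J^t(M-z)=0$, hence $M=z$, and it is unique by injectivity. By the inverse function theorem, $G$ is smooth and $G'=J(G)^{-1}$. Repeated differentiation of this identity gives the uniform bounds. □

**PROOF OF LEMMA 4.3.** Let $D=Z-\mu$. Hoeffding's (1963) inequality states that $P(|\sum_{l=1}^nX_l|\ge t)\le2\exp(-t^2/(2nb^2))$ for independent centered variables with $|X_l|\le b$. Applied to each coordinate, it gives

$$P(|D|\ge t)\le Ce^{-cNt^2},\qquad\text{and hence}\qquad E|D|^4=O(N^{-2}).$$

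Third central moments, including mixed ones, add over independent summands. Those of $Z$ are therefore $O(N\cdot N^{-3})=O(N^{-2})$.

Let $Q$ be the cubic Taylor polynomial of $f$ at $\mu$. Then $T-Q(Z)$ is $O(|D|^4)$ when $|D|<r$, and $O(N^a)$ otherwise. So $ET=EQ(Z)+O(N^{-2})$. In $EQ(Z)$ the linear term vanishes and the cubic term is $O(N^{-2})$. □

**PROOF OF THEOREM 4.2.** For large $N$ we have $G(K)\subset\Theta_N$, so $\hat\theta=G(\hat M)$ whenever $\hat M\in K$. Also $G(\mu_0)=\theta_0$. Let $c_i^*$ be $c_i$ with $W$ in place of $V$ in (4.3). By Lemmas 4.1 and 4.2, the compositions of $d_i$, $\psi_i(k,\cdot)$, $c_i^*$ and $B_i$ with $G$ are uniformly bounded on $K$, as are their derivatives of each order.

We apply Lemma 4.3 with $Z=\hat M$. In the first three steps, $T=O(\log^2N)$ by the truncation and Lemma 2.1(i).

*Step 1: the bias of $d_i(\hat\theta)$.* Take $T=d_i(\hat\theta)$ and $f=d_i\circ G$. Differentiating $d_i=f\circ M$ at $\theta_0$ gives

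$$(f')^t=(d_i')^tJ^{-1},\qquad d_i''=J^tf''J+\sum_l(f')_lM_l''.$$

Since $JWJ^t=\Sigma$, formula (4.7) reads $B_i(\theta_0)=\frac12\mathrm{tr}(f''(\mu_0)\Sigma(\theta_0))$. Thus Lemma 4.3 gives (4.9).

*Step 2: the matrix $V$.* Let $\theta=G(z)$ with $|z-\mu_0|<r$. Work under $P_\theta$, so that $\hat M$ has mean $z$. Take for $T$ an entry of $(\hat\theta-\theta)(\hat\theta-\theta)^t$, and for $f$ the same entry of $(G-\theta)(G-\theta)^t$. Lemma 4.3 gives

$$V(\theta)=G'(z)\Sigma(\theta)G'(z)^t+O(N^{-1})=W(\theta)+O(N^{-1}).$$

Consequently,

$$c_i(G(z))=c_i^*(G(z))+O(N^{-1})\quad\text{uniformly for }|z-\mu_0|<r.\tag{6.1}$$

*Step 3: the MSE.* Condition on $y_i$. This makes one summand of $\hat M$ constant and leaves the others unchanged. So $\hat M$ has conditional mean $\mu=\mu_0+O(N^{-1})$ and conditional variance $\Sigma(\theta_0)/N+O(N^{-2})$.

Take $T=\Delta^2$ and $f=F^2$, where $F(z)=\psi_i(y_{i\cdot},G(z))-\psi_i(y_{i\cdot},\theta_0)$. Because $F(\mu_0)=0$,

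$$f(\mu)=O(N^{-2}),\qquad f''(\mu)=2F'(\mu_0)F'(\mu_0)^t+O(N^{-1}).$$

Here $F'(\mu_0)=(J(\theta_0)^{-1})^tg$ with $g=\psi_i'(y_{i\cdot},\theta_0)$. Lemma 4.3 gives $E(\Delta^2\mid y_i)=g^tW(\theta_0)g/N+O(N^{-2})$, uniformly in $y_i$. Averaging, and using (4.2) and (6.1), proves (4.10).

*Step 4: the correction term.* Let $f=(c_i^*-B_i)\circ G$. On the event $|\hat M-\mu_0|<r$, the value $B_i(\hat\theta)$ is defined and bounded, so it equals $\hat B_i$ for large $N$. By (6.1), on this event,

$$c_i(\hat\theta)-\hat B_i=f(\hat M)+O(N^{-1}).$$

Take $T=f(\hat M)$ on this event and $T=c_i(\hat\theta)-\hat B_i$ off it. For $\theta\in\Theta_N$, the truncation gives $\|V(\theta)\|=O(N\log^2N)$, so $c_i(\theta)=O(N\log^3N)$ by Lemma 4.1. Thus $T$ is bounded by a power of $N$. Lemma 4.3 and (6.1) give

$$E\big(c_i(\hat\theta)-\hat B_i\big)=f(\mu_0)+O(N^{-1})=c_i(\theta_0)-B_i(\theta_0)+O(N^{-1}).$$

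Divide by $N$, add (4.9), and compare with (4.10) to obtain (4.11). □

## REFERENCES

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion, *Ann. Statist.*, **6**, 434–451.

Booth, J. G. and Hobert, J. P. (1998). Standard errors of prediction in generalized linear mixed models, *J. Amer. Statist. Assoc.*, **93**, 262–272.

Cramér, H. (1946). *Mathematical Methods of Statistics*, Princeton University Press, Princeton.

Das, K., Jiang, J. and Rao, J. N. K. (2004). Mean squared error of empirical predictor, *Ann. Statist.*, **32**, 818–840.

Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction, *J. Roy. Statist. Soc. Ser. B*, **68**, 221–238.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58**, 13–30.

Jiang, J. (1998). Consistent estimators in generalized linear mixed models, *J. Amer. Statist. Assoc.*, **93**, 720–729.

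Jiang, J. (2003). Empirical best prediction for small-area inference based on generalized linear mixed models, *J. Statist. Plann. Inference*, **111**, 117–127.

Jiang, J. and Lahiri, P. (2001). Empirical best prediction for small area inference with binary data, *Ann. Inst. Statist. Math.*, **53**, 217–243.

Jiang, J., Lahiri, P. and Wan, S.-M. (2002). A unified jackknife theory for empirical best prediction with M-estimation, *Ann. Statist.*, **30**, 1782–1810.

Lohr, S. L. and Rao, J. N. K. (2009). Jackknife estimation of mean squared error of small area predictors in nonlinear mixed models, *Biometrika*, **96**, 457–468.

Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators, *J. Amer. Statist. Assoc.*, **85**, 163–171.

Rao, J. N. K. and Rao, J. S. (2026). Inferential issues in model-based small area estimation: Some history and selective recent advances, arXiv:2611.04281.

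Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.

Sugasawa, S. and Kubokawa, T. (2016). On conditional prediction errors in mixed models with application to small area estimation, *J. Multivariate Anal.*, **148**, 18–33.
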